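# Unknown First Stages Make Thin Sets Thinner: Minimax Learning of Submanifold Integrals without Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Gao (2025) prove that the integral of a nonparametric instrumental variable function over an $m$-dimensional submanifold cannot be estimated faster than $n^{-s/(2(s+\varsigma)+d-m)}$, and that this bound does not require completeness. We determine when it is attainable with an unknown first stage, in mildly ill-posed models where regressors and instruments have a bounded joint density. If identification is assumed only near the submanifold, it is never attainable. For Hölder smoothness $s>d/4$ we find the minimax rate, up to a logarithm in one boundary case. With smooth representers, the effective codimension rises from $d-m$ to $d-m+d/2$. Under a global reverse link condition, the bound is attainable exactly when $s$ reaches an explicit threshold. For full-dimensional integrals, the root-$n$ rate is attainable without completeness when the structural function and the representer each have more derivatives than a quarter of their dimension, and not when either has fewer. The rates are attained by ridge split-sample IV, which we analyze as a ratio of random determinants.

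## 1 Introduction

Demand along a price path and outcomes along an eligibility frontier are averages of a structural function over a thin set. With endogenous covariates $X\in[0,1]^d$, the function solves the nonparametric instrumental variable (NPIV) model
$$Y=h_0(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0. \tag{1}$$
The parameter is its weighted integral over a known $m$-dimensional submanifold,
$$L(h_0)=\int_{\mathcal M}h_0(x)w(x)\,d\mathcal H^m(x). \tag{2}$$

For smoothness $s$ and degree of ill-posedness $\varsigma$, Chen and Gao (2025, Theorem 2) prove the lower bound
$$r_n^*=n^{-\frac{s}{2(s+\varsigma)+d-m}}.$$
They point out that only $L(h_0)$, and not $h_0$, has to be identified. This matters because completeness is generally not testable (Canay, Santos and Shaikh, 2013). Their proof holds the first stage fixed, and they give no matching estimator.

This paper finds the minimax rates when the first stage must be learned. Throughout, $(X,Z)$ has a bounded joint density. To describe the results, suppose that there are $d$ instruments and that the first stage gains $\gamma\le\varsigma$ derivatives. A *representer* of a weight $\varphi$ is a function $q$ with $\int\varphi h=\mathbb E[q(Z)h(X)]$ for all $h$. Let $t$ be the number of derivatives that representers of smooth weights possess.

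First, suppose that $h_0$ is known to be identified only near $\mathcal M$. With a known first stage the minimax rate is $r_n^*$. With an unknown one it is always polynomially slower. For $s>d/4$ and $t\ne d/4$ it is
$$n^{-\frac{4(\gamma+\bar t)}{4\gamma+d}\cdot\frac{s}{2(s+\varsigma+\bar t)+d-m}},\qquad \bar t=\min\{t,d/4\}. \tag{3}$$
Even in the best case, $t>d/4$, the thin set behaves as if its codimension were larger by $d/2$.

Second, suppose that a reverse link condition holds on the whole covariate space. Then $r_n^*$ is attainable if and only if $s\ge\varsigma d/(2\gamma)$. We obtain the exact rate for every $s\ge d/2$.

Third, consider an ordinary integral $\int h_0w$ with a smooth nonconstant weight that has a representer. It is estimable at rate $n^{-1/2}$ if $\min\{s,t\}>d/4$, and not if $\min\{s,t\}<d/4$. The positive result needs no completeness, link condition or first-stage smoothness. If the operator is also injective, the estimator is asymptotically normal, however ill-posed the problem is.

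The lower bound (3) comes from a single weakly identified direction, which can lie far from $\mathcal M$. Its effect on the reduced form has two parts. One mimics a change in $L(h_0)$. The other is spread over so many instrument functions that it cannot be detected. A researcher who knew the first stage would use the second part to remove the first.

For the upper bounds, we write a split-sample IV estimator as a ratio of determinants. Under Poisson sampling both determinants are exactly unbiased, and their second moments are bounded by geometric series. The argument needs no uniform convergence of the sample moments, which is why it reaches smoothness $d/4$.

The density assumption excludes covariates shared by $X$ and $Z$, and the tuning uses the smoothness indices. For $s\le d/4$ in the first and third cases, and $s<d/2$ in the second, we prove lower bounds only.

### Related Literature

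Hall and Horowitz (2005), Chen and Reiss (2011), Breunig and Johannes (2016) and Chen and Christensen (2018) attain known-operator rates in point-identified models, under link or stability conditions. Our results show that for functionals the unknown operator can change the exponent.

Severini and Tripathi (2012) show that a representer is necessary for root-$n$ estimation. Santos (2011) and Bennett et al. (2022, 2023) obtain asymptotic normality without completeness, under further range or source conditions. Bounds based on uniform convergence, as in Kallus, Mao and Uehara (2021), give the root-$n$ rate for Donsker classes, which here means smoothness above $d/2$.

Quarter-dimension thresholds without endogeneity are due to Bickel and Ritov (1988) and Robins et al. (2008, 2009). Our random-sign mixtures follow that work and Ingster (1987).

Split-sample IV is due to Angrist and Krueger (1995). The role of the square root of the number of instruments is familiar from Chao and Swanson (2005) and Mikusheva and Sun (2022). Unbiasedness of Poisson determinants appears in Dereziński, Liang and Mahoney (2020). Bordenave, Chafaï and García-Zelada (2022) control random matrices through second moments of determinants.

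**Organization of the Paper.** Section 2 gives the setup. Sections 3 and 4 give lower and upper bounds, and Section 5 treats inference. The Appendix contains the proofs.

## 2 Setup and Example

### 2.1 Setup

We observe $n$ independent copies of $(Y,X,Z)$, where $(X,Z)$ has density $p$ on $[0,1]^d\times[0,1]^{d_z}$. Define
$$Th(z)=\int h(x)p(x,z)\,dx=p_Z(z)\,\mathbb E[h(X)\mid Z=z].$$
Inner products and $\|\cdot\|$ refer to Lebesgue measure, and $\|\cdot\|_F$ is the Frobenius norm. Thus $q$ represents $\varphi$ when $T^*q=\varphi$.

Let $(\psi_j)$ and $(\chi_k)$ be sufficiently regular orthonormal wavelet bases for $X$ and $Z$ (Cohen, Daubechies and Vial, 1993). They are listed by increasing resolution, with the coarsest level rotated so that $\psi_1=\chi_1=1$. A level of $(\psi_j)$ with mesh $b$ contains $\asymp b^{-d}$ functions. These have sup-norm $O(b^{-d/2})$, supports of diameter $O(b)$, and bounded overlap. Let $\Pi_b$ project onto the levels with mesh at least $b$, and put
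$$\|h\|_u^2=\sum_j j^{2u/d}\langle h,\psi_j\rangle^2,\qquad \|q\|_u^2=\sum_k k^{2u/d}\langle q,\chi_k\rangle^2 .$$
These are Sobolev norms of orders $u$ and $ud_z/d$.

Functions in a Hölder ball $\Lambda^s_{c_0}$ satisfy $|\langle h,\psi_j\rangle|\lesssim j^{-s/d-1/2}$ and $\|h-\Pi_bh\|_\infty\lesssim b^s$. Conversely, a sum over one level with such coefficients has bounded Hölder norm.

**Assumption 1 (Model).** Equation (1) holds with $h_0\in\Lambda^s_{c_0}$, $p\le C_0$ and $\mathbb E[Y^2\mid Z]\le C_0$.

**Assumption 2 (Smoothing).** For all $h$: (i) $\|Th\|\le C_0\|h\|_{-\varsigma}$; (ii) $\|Th\|_\gamma\le C_0\|h\|$.

Part (i) is the link condition of Chen and Gao. Part (ii) is automatic when $\gamma=0$.

In the next two assumptions, $\mathcal M\subset[0,1]^d$ is a compact subset of a $C^1$ submanifold of dimension $m<d$, and $\kappa=d-m$. The weight $w$ is bounded and is not $\mathcal H^m$-a.e. zero on $\mathcal M$. Fix a relatively open neighborhood $\mathcal U$ of $\mathcal M$ that is not dense in the cube.

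**Assumption 3 (Local Identification).** Every finite wavelet expansion $\varphi$ supported in $\mathcal U$ has a representer $q$ with $\|q\|_u\le C_0\|\varphi\|_{\varsigma+u}$ for both $u=0$ and $u=t$.

**Assumption 4 (Global Reverse Link).** $\|h\|_{-\varsigma}\le C_0\|Th\|$ for all $h$, and $\gamma>0$.

**Assumption 5 (Full-Dimensional Integral).** $L(h)=\langle w,h\rangle$, and $w$ has a representer with $\|q\|_t\le C_0$.

Let $\mathcal P_{\rm loc}$, $\mathcal P_{\rm glob}$ and $\mathcal P_{\rm full}$ be the models given by Assumptions 1 and 2 together with Assumption 3, 4 and 5, respectively.

Throughout, $s>0$, $\varsigma>d/2$, $0\le\gamma\le\varsigma$, $t\ge0$ and $\gamma+t>0$, and $C_0$ is a sufficiently large constant. Under Assumption 3 or 4 the $j$th singular value of $T$ is at least of order $j^{-\varsigma/d}$. The restrictions $\varsigma>d/2$ and $\gamma\le\varsigma$ are therefore needed for those models to be nonempty.

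Fix $\alpha\in(0,1/2)$. Allowing randomized estimators, define
$$\mathcal R_n(\mathcal P)=\inf\Big\{r:\ \text{some }\hat\theta\text{ has }\sup_{P\in\mathcal P}P\big(|\hat\theta-L(h_0)|>r\big)\le\alpha\Big\}.$$
This is the minimal half-length of an honest fixed-length confidence interval. By Markov's inequality, lower bounds on $\mathcal R_n$ also apply to root mean squared error.

### 2.2 Motivating Example

**Example 1 (An Instrument with Limited Support).** Let $X=Z+V$ modulo one, with $V$ independent of $Z$. Let the density of $V$ be the periodic Green function of $(1-\Delta)^{\varsigma/2}$, where $\varsigma>d$ is even. For $d=1$ and $\varsigma=2$ this is wrapped Laplace noise.

Suppose that $p_Z$ is smooth, positive on $\overline{\mathcal U}\subset(0,1)^d$, and zero on some ball. Then $Th=p_Z\cdot(1-\Delta)^{-\varsigma/2}h$ has an infinite-dimensional null space. Yet Assumptions 2 and 3 hold with $\gamma=\varsigma$ and any $t$, using $q=p_Z^{-1}(1-\Delta)^{\varsigma/2}\varphi$.

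## 3 Minimax Rate of Estimation: Lower Bound

Put
$$\bar t=\min\{t,d/4\},\qquad \delta_n=n^{-\frac{2(\gamma+\bar t)}{4\gamma+d}}.$$
When $\gamma>0$, also put
$$s_*=\frac{\varsigma d}{2\gamma},\qquad \tilde\delta_n=n^{-\frac{s+\varsigma}{2\varsigma+s+\max\{s,s_*\}}}.$$
Note that $\delta_n=n^{-1/2}$ exactly when $t\ge d/4$, and $\tilde\delta_n=n^{-1/2}$ exactly when $s\ge s_*$.

### 3.1 Case 1: Identification Near the Submanifold

**Theorem 1 (Lower Bound without Completeness).** Under Assumptions 1–3,
$$\mathcal R_n(\mathcal P_{\rm loc})\gtrsim\delta_n^{\,s/(s+\varsigma+\bar t+\kappa/2)}.$$

This is the rate (3). Its exponent increases with $\bar t$, up to $s/\{2(s+\varsigma)+d-m+d/2\}$. The operators in the proof are injective, so assuming completeness without a quantitative bound does not help.

**Remark 1 (Known First Stage).** Suppose that $T$ is known, and let $q$ represent $h\mapsto L(\Pi_bh)$. By Lemma 1 below, $n^{-1}\sum_iq(Z_i)Y_i$ has error $O_p(b^s+b^{-\varsigma-\kappa/2}n^{-1/2})$. It attains $r_n^*$ for every $s>0$. The loss in Theorem 1 is thus entirely due to learning $T$.

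### 3.2 Case 2: A Global Reverse Link

**Theorem 2 (Lower Bound under a Global Link).** Under Assumptions 1, 2 and 4,
$$\mathcal R_n(\mathcal P_{\rm glob})\gtrsim\tilde\delta_n^{\,s/(s+\varsigma+\kappa/2)}.$$

### 3.3 Case 3: Full-Dimensional Integrals

**Theorem 3 (Lower Bound for Ordinary Integrals).** Under Assumptions 1, 2 and 5, with $w$ nonconstant and infinitely differentiable on $[0,1]^d$,
$$\mathcal R_n(\mathcal P_{\rm full})\gtrsim\delta_n+n^{-\frac{2(\varsigma+s)}{4\varsigma+d}}.$$
In particular, the root-$n$ rate is not attainable if $\min\{s,t\}<d/4$.

## 4 Rate-Optimal Estimation

### 4.1 Ridge Split-Sample IV

Let $\psi=(\psi_1,\dots,\psi_J)'$ and $\chi=(\chi_1,\dots,\chi_K)'$. We identify functions with their coefficient vectors.

Put $N=n/4$, and form disjoint folds $I_1,I_2$ whose sizes are independent Poisson$(N)$ variables. The sizes sum to more than $n$ with exponentially small probability, and in that event we return zero. We may therefore treat the folds as independent Poisson samples.

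Given a positive definite weight matrix $W$ and a positive semidefinite penalty $\Omega$, define
$$\hat B_l=\frac1N\sum_{i\in I_l}\chi(Z_i)\psi(X_i)',\qquad \hat g=\frac1N\sum_{i\in I_2}\chi(Z_i)Y_i,$$
$$\hat S=\hat B_1'W\hat B_2+\Omega,\qquad \hat h=\hat S^{-1}\hat B_1'W\hat g. \tag{4}$$
Set $\hat h=0$ if $\hat S$ is singular. With $B=\mathbb E\hat B_l$ and $g=\mathbb E\hat g$, the population counterparts are
$$S=B'WB+\Omega,\qquad h_\star=S^{-1}B'Wg,\qquad r=W(g-Bh_\star).$$

**Theorem 4 (Finite-Sample Linearization).** Let Assumption 1 hold and let $S$ be invertible. Put
$$\rho=\|W\|_F\|S^{-1}\|_F/n,\qquad D=\det\hat S/\det S,\qquad \mathcal E=\{D\ge1/2\}.$$
There are $\rho_0\in(0,1)$ and $C$, depending only on $C_0$, such that $\rho\le\rho_0$ implies $\mathbb E(D-1)^2\le C\rho$.

Suppose further that $\|h_\star\|\le C_1$ and $\|r\|\le C_1\|W\|_F/\sqrt n$. For $\ell\in\mathbb R^J$, let $q_\star=WBS^{-1}\ell$, and let $\mathbb L$ be $N^{-1}\sum_{i\in I_2}q_\star(Z_i)\{Y_i-h_\star(X_i)\}$ minus its mean. Then, with $C_2$ depending only on $(C_0,C_1)$,
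$$\mathbb E\big[1_{\mathcal E}\{D\,\ell'(\hat h-h_\star)-\mathbb L\}^2\big]\le C_2\Big(\frac{\rho\|q_\star\|^2}{n}+\frac{\|W\|_F^2\|S^{-1}\ell\|^2}{n^2}\Big), \tag{5}$$
$$\mathbb E\big[1_{\mathcal E}\{\ell'(\hat h-h_\star)\}^2\big]\le C_2\Big(\frac{\|q_\star\|^2}{n}+\frac{\|W\|_F^2\|S^{-1}\ell\|^2}{n^2}\Big). \tag{6}$$

The dimensions $J$ and $K$ may exceed $n$.

### 4.2 Minimax Rate-Optimal Estimation of $L(h_0)$

In Cases 1 and 2 the estimator is $L(\Pi_b\hat h)$, where $b^s$ equals the rate in Theorem 1 or 2. In Case 3 it is $L(\hat h)$. Below, $C_\star$ is a large constant, and dimensions are rounded up.

*Cases 1 and 3.* Take $K_0=b^{-d}$ in Case 1 and $K_0=1$ in Case 3. Fix $s'\in(d/4,s)$ and set
$$J=n^2,\qquad K=\begin{cases}n^{2d/(4\gamma+d)},&t<d/4,\\ K_0n^2,&t\ge d/4.\end{cases}$$
Use the diagonal matrices
$$W_{kk}=\min\{1,(K_0/k)^{2t/d}\},\qquad \Omega_{jj}=\tau^2j^{2s'/d},\qquad \tau^2=C_\star\|W\|_F/n.$$

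*Case 2.* Take $W=I$, $\Omega=0$, and
$$a=C_\star\tilde\delta_n^{1/(s+\varsigma)},\qquad J=a^{-d},\qquad K=(2C_0^2)^{d/\gamma}J^{\varsigma/\gamma}.$$

**Theorem 5 (Minimax Rates).** These estimators attain the following rates.

1. If $s>d/4$ and $t\ne d/4$, then $\mathcal R_n(\mathcal P_{\rm loc})\asymp\delta_n^{\,s/(s+\varsigma+\bar t+\kappa/2)}$.
2. If $s\ge d/2$, then $\mathcal R_n(\mathcal P_{\rm glob})\asymp\tilde\delta_n^{\,s/(s+\varsigma+\kappa/2)}$.
3. If $s>d/4$ and $t\ne d/4$, then $\mathcal R_n(\mathcal P_{\rm full})\lesssim\delta_n$. This is sharp for $w$ as in Theorem 3.

For $t=d/4$, the upper bounds in parts 1 and 3 hold with an extra factor $(\log n)^{1/4}$. Those two upper bounds do not use Assumption 2(i).

Since $s_*\ge d/2$, Theorems 1, 2 and 5 settle attainability at every smoothness.

**Corollary 1 (Attainability of $r_n^*$).** The rate $r_n^*$ is never attainable over $\mathcal P_{\rm loc}$. It is attainable over $\mathcal P_{\rm glob}$ if and only if $s\ge\varsigma d/(2\gamma)$.

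### 4.3 Minimax Rate-Optimal Estimation of Nonlinear Integrals

**Corollary 2 (Nonlinear Integrals).** Let $\Gamma(h)=\int_{\mathcal M}F(h(x),x)w(x)\,d\mathcal H^m(x)$. Suppose that $\Gamma(0)$ is finite, that $\partial_1F$ is bounded and uniformly Lipschitz in its first argument, and that $\partial_1F(0,\cdot)w$ is not a.e. zero on $\mathcal M$. Then parts 1 and 2 of Theorem 5 give the minimax rates for $\Gamma(h_0)$.

## 5 Inference

Theorem 5 gives honest confidence intervals of optimal length, up to constants, when the constants of the model are known. For full-dimensional integrals, (5) also gives a limit distribution.

**Proposition 1 (Asymptotic Normality).** Fix a distribution satisfying Assumptions 1 and 5 with $s,t>d/4$, and suppose that $T$ is injective. Let $q^\dagger$ be the representer of $w$ with least $\|\cdot\|_t$. For any fixed $C_\star>0$,
$$\sqrt N\{L(\hat h)-L(h_0)\}\xrightarrow{d}\mathcal N\big(0,\ \mathbb E[q^\dagger(Z)^2\varepsilon^2]\big).$$

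When this variance is positive, one can compute the estimator on a fixed number of disjoint subsamples of equal size and use the usual Student interval (Ibragimov and Müller, 2010).

# Appendix

## A Three Technical Lemmas

**Lemma 1 (Tubes).** Define $\varphi_b$ in the range of $\Pi_b$ by $\langle\varphi_b,h\rangle=L(\Pi_bh)$. For small $b$:

(a) $\varphi_b$ is supported within $O(b)$ of $\mathcal M$, and $\|\varphi_b\|_u\lesssim b^{-u-\kappa/2}$ for $u\ge0$. Also $|L(h_0-\Pi_bh_0)|\lesssim b^s$. The constants depend on $w$ only through $\|w\|_\infty$, and they are uniform over singletons $\mathcal M$.

(b) There is a combination $h_b$ of wavelets from one level of mesh $\asymp b$, supported within $O(b)$ of $\mathcal M$, with bounded Hölder norm and
$$\|h_b\|_\infty\lesssim b^s,\qquad \|h_b\|\lesssim b^{s+\kappa/2},\qquad L(h_b)\gtrsim b^s.$$

*Proof.* Only $O(b^{-m})$ scaling functions or wavelets of mesh $\asymp b$ meet $\mathcal M$, and $L$ of each is $O(b^{m-d/2})$. Expanding $\varphi_b$ in scaling functions gives its support and $\|\varphi_b\|^2\lesssim b^{-\kappa}$. Part (a) follows.

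Fix a smooth $f$ with $L(f)\ne0$. Then $\langle\varphi_b,f\rangle\to L(f)$, while the support of $\varphi_b$ has volume $O(b^\kappa)$. By Cauchy–Schwarz, $\|\varphi_b\|^2\gtrsim b^{-\kappa}$. Since $\kappa\ge1$, we get $\|\varphi_b\|^2-\|\varphi_{Ab}\|^2\gtrsim b^{-\kappa}$ for a large fixed $A$. One of the boundedly many levels in between therefore has $\sum_jL(\psi_j)^2\asymp b^{-\kappa}$. Take $h_b=b^{s+\kappa}\sum_jL(\psi_j)\psi_j$, summed over that level. ∎

**Lemma 2 (Hidden Signs).** Let $Q$ be a probability measure, and let $\mathcal C_1,\dots,\mathcal C_K$ be disjoint cells with $Q(\mathcal C_k)\lesssim1/K$. Let $g_0,g_1$ have zero $Q$-integral on each cell, with $|g_0|\le\lambda_0$ and $|g_1|\le\lambda_1\le\lambda_0\le1/4$. Let $Q_{\omega,\xi}$ have $Q$-density $1+\omega_k(g_0+\xi g_1)$ on $\mathcal C_k$ and $1$ elsewhere. Let $\bar Q_\xi$ be the average of $Q_{\omega,\xi}^n$ over $\omega\in\{\pm1\}^K$. Then
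$$\mathrm{TV}(\bar Q_0,\bar Q_1)\lesssim n\lambda_0\lambda_1/\sqrt K.$$

*Proof.* The law of the cell labels does not depend on $(\omega,\xi)$, and given the labels the cells are independent. Consider a cell with sign $\omega$ and observations $O_1,\dots,O_M$. If $M\le1$, its score for $\xi$ is zero. In general, with $a_i=(g_0+\xi g_1)(O_i)$, the score is
$$\mathbb E\Big[\sum_i\frac{\omega g_1(O_i)}{1+\omega a_i}\,\Big|\,O\Big]=\bar\omega\sum_ig_1(O_i)+O(M\lambda_0\lambda_1),\qquad \bar\omega=\tanh\sum_i\operatorname{artanh}a_i .$$

Given $\omega$, the terms $\operatorname{artanh}a_i$ are independent and $O(\lambda_0)$, with mean $O(\lambda_0^2)$. Hence
$$\|\bar\omega\|_{L^4}\lesssim\min\{1,\sqrt M\lambda_0+M\lambda_0^2\}\lesssim\sqrt M\lambda_0.$$
Likewise, $\sum_ig_1(O_i)$ has conditional mean $O(M\lambda_0\lambda_1)$ and centered $L^4$ norm $O(\sqrt M\lambda_1)$. So the score has second moment $O(M(M-1)\lambda_0^2\lambda_1^2)$.

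Summing over cells, the Fisher information of $\bar Q_\xi$ is $O(n^2\lambda_0^2\lambda_1^2/K)$. The total variation is at most the integral of its square root over $\xi\in[0,1]$. ∎

**Lemma 3 (Poisson Determinants).** Let $(u_i,v_i)$ be a Poisson process of pairs of vectors with finite intensity $\mu$. Suppose that $\int(u'Av)^2d\mu\le\beta\|A\|_F^2$ for all matrices $A$. Let $H=H_0+\sum_iu_iv_i'$ with $H_0$ deterministic. Suppose that $G=(\mathbb EH)^{-1}$ exists, $\det H\in L^2$, and $\vartheta=\beta\|G\|_F^2\le1/2$. Then
$$\frac{\det H}{\det\mathbb EH}=1+F_1+F_2,\qquad F_1=\sum_iv_i'Gu_i-\int v'Gu\,d\mu,$$
with $\mathbb EF_1^2\le\vartheta$ and $\mathbb EF_2^2\le2\vartheta^2$.

*Proof.* For invertible $A$,
$$\det\Big(A+\sum_iu_iv_i'\Big)=\det A\sum_{I}\det[v_i'A^{-1}u_j]_{i,j\in I}, \tag{7}$$
where $I$ runs over subsets of the points. By the Poisson moment formula, the mean of (7) is
$$\det A\sum_k\frac1{k!}\int\det[v_i'A^{-1}u_j]_{i,j\le k}\,d\mu^k .$$
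By Cauchy–Binet, the $k$th summand is the sum of the principal $k\times k$ minors of $A^{-1}\int uv'd\mu$. So the mean equals $\det(A+\int uv'd\mu)$. Both sides are polynomials in $A$, so this holds for all $A$.

We now use the Poisson chaos expansion (Last and Penrose, 2011). A square-integrable functional equals its mean plus the orthogonal sum $\sum_{k\ge1}I_k(f_k)/k!$. Here $f_k$ is its expected $k$-fold add-one-point difference, $I_k$ is the compensated multiple integral, and the $k$th term has second moment $\int f_k^2d\mu^k/k!$.

Apply the mean formula with finitely many points added, and then (7) with $A=\mathbb EH$. Inclusion–exclusion shows that the kernels of $\det H/\det\mathbb EH$ are $f_k=\det[v_i'Gu_j]_{i,j\le k}$.

This determinant is a bilinear form in each pair $(u_i,v_i)$. Applying the hypothesis on $\mu$ to one pair at a time,
$$\frac1{k!}\int f_k^2d\mu^k\le\frac{\beta^k}{k!}\sum_{\substack{a_1,\dots,a_k\\ b_1,\dots,b_k}}\det[G_{b_ia_j}]^2=\beta^kk!\sum_{|I|=|I'|=k}(\det G_{I,I'})^2 .$$
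The last sum is the $k$th elementary symmetric function of the squared singular values of $G$. It is at most $\|G\|_F^{2k}/k!$. Thus the $k$th chaos has second moment at most $\vartheta^k$. ∎

## B Proofs of Theoretical Results in Section 3

We use Le Cam's method. Suppose that two mixtures of $n$-sample laws in $\mathcal P$ have total variation below $1-2\alpha$, and that $L(h_0)$ is constant on each. Then $\mathcal R_n(\mathcal P)$ is at least half the difference between the two values.

**Step 1: A reference operator.** At each sufficiently fine instrument level, select wavelets supported in $\{z_1\le1/2\}$. Let their number be a power of two comparable to the size of the level, and rotate them by a normalized Hadamard matrix. Number the resulting functions $v_2,v_3,\dots$ in order. They are orthonormal, have mean zero, and are uniformly bounded by bounded overlap. Each $v_j$ involves only $\chi_k$ with $k\asymp j$.

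For a small fixed $c_1>0$, let $T_0$ have kernel
$$1+c_1\sum_{j\ge2}j^{-\varsigma/d}\psi_j(x)v_j(z).$$
Since $\varsigma>d/2$, this is a density within $O(c_1)$ of one. For each fixed $u$, $\|T_0f\|_u\asymp\|f\|_{u-\varsigma}$. A weight $\varphi$ has the representer
$$q^0=\langle\varphi,1\rangle+c_1^{-1}\sum_{j\ge2}j^{\varsigma/d}\langle\varphi,\psi_j\rangle v_j,\qquad \|q^0\|_u\asymp\|\varphi\|_{\varsigma+u}.$$
So $T_0$ satisfies Assumptions 2–5.

Given a kernel $p\in[1/2,3/2]$ with $T1=1$, and a small $h$, let $Y\in\{\pm1\}$ and give $(Y,X,Z)$ the density
$$\tfrac12\{p(x,z)+y\,Th(z)\}. \tag{8}$$
Then (1) holds with $h_0=h$.

Take $T=T_0$ and compare $h=0$ with $h=ch_1$, where $c>0$ is small and $h_1$ has bounded Hölder norm. The one-observation $\chi^2$ divergence is $O(c^2\|h_1\|_{-\varsigma}^2)$. Hence, in each model,
$$\|h_1\|_{-\varsigma}\lesssim n^{-1/2}\quad\Longrightarrow\quad\mathcal R_n\gtrsim|L(h_1)|. \tag{9}$$

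**Step 2: One weak direction.** Let $\lambda,\eta\in(0,1]$. Let $e$ be a uniformly bounded function of $x$ with $\|e\|=1$, $L(e)=0$ and $e\perp1,h_1$. Suppose that $h_1$ and $\eta e$ have bounded Hölder norms, and that $v:=\eta^{-1}T_0h_1$ has $\|v\|_\infty\to0$.

Choose $K$ instrument wavelets with disjoint supports in $\{z_1>1/2\}$, from one level of size $\asymp K$. Let $\zeta_\omega$ be $K^{-1/2}$ times their sum with signs $\omega$. It is bounded, has unit norm, and is orthogonal to the range of $T_0$. Writing $f^\perp=f-\langle f,e\rangle e$, define
$$T_\omega f=T_0f^\perp+\langle f,e\rangle(v+c_1\lambda\zeta_\omega). \tag{10}$$
For small $c_1$ and large $n$, its kernel lies in $[1/2,3/2]$, and $T_\omega1=1$.

With this operator, compare $h=0$ and $h=c(h_1-\eta e)$. The values of $L$ differ by $cL(h_1)$, while
$$T_\omega\{c(h_1-\eta e)\}=-cc_1\lambda\eta\,\zeta_\omega.$$
The laws (8) have the form in Lemma 2. The cells are the supports of the $K$ wavelets, $\lambda_0\asymp c_1\lambda$, and $\lambda_1\asymp cc_1\lambda\eta$. Taking $c$ small, we conclude that if every $T_\omega$ satisfies the assumptions of the model, then
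$$n\lambda^2\eta\lesssim\sqrt K\quad\Longrightarrow\quad\mathcal R_n\gtrsim|L(h_1)|. \tag{11}$$

Two facts will verify those assumptions. First, Assumption 2(ii) holds if $\|v\|_\gamma+\lambda K^{\gamma/d}\lesssim1$. Second, each $\varphi\perp e$ with $\|\varphi\|_\varsigma<\infty$ has the representer
$$q=q^0-\frac{\langle\varphi,h_1\rangle}{c_1\lambda\eta}\zeta_\omega,\qquad 
\|q\|_u\lesssim\|\varphi\|_{\varsigma+u}\Big(1+\frac{K^{u/d}\|h_1\|_{-\varsigma-u}}{\lambda\eta}\Big). \tag{12}$$
Indeed, $\langle q,v+c_1\lambda\zeta_\omega\rangle=0$ and $\langle q,T_0f^\perp\rangle=\langle\varphi,f\rangle$.

**Proof of Theorem 1.** Let $b^{s+\varsigma+\bar t+\kappa/2}=\delta_n$, $h_1=h_b$ and $\eta=1$. Let $e$ be a fixed mean-zero wavelet supported outside $\overline{\mathcal U}$. Then $\|v\|_\infty+\|v\|_\gamma\to0$. Assumption 2(i) holds because $|\langle f,e\rangle|\lesssim\|f\|_{-\varsigma}$.

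If $t<d/4$, take $K\asymp n^{2d/(4\gamma+d)}$ and $\lambda=K^{-\gamma/d}$. Then $n\lambda^2\asymp\sqrt K$ and $\delta_n\asymp K^{-(\gamma+t)/d}$. As $\gamma\le\varsigma$, we have $bK^{1/d}\gtrsim1$. For $u\in\{0,t\}$, the last ratio in (12) is at most of order
$$K^{u/d}b^{s+\varsigma+u+\kappa/2}/\lambda\asymp(bK^{1/d})^{u-t}\lesssim1.$$

If $t\ge d/4$, take $K\asymp b^{-d}$ and $\lambda=b^{s+\varsigma+\kappa/2}$. Again $n\lambda^2\asymp\sqrt K$ and $\lambda K^{\gamma/d}\lesssim1$. The ratio in (12) is bounded for each fixed $u$.

In both cases Assumptions 1–3 hold, and (11) gives $\mathcal R_n\gtrsim b^s$. ∎

**Proof of Theorem 2.** Let $b^{s+\varsigma+\kappa/2}=\tilde\delta_n$ and $h_1=h_b$. If $s\ge s_*$, use (9).

Otherwise let $a^{s+\varsigma}=\tilde\delta_n$, so that $a\le b$. Put $\lambda=a^\varsigma$, $\eta=a^s$ and $K\asymp a^{-2s_*}$. Let $e$ be the normalized sum of $\asymp a^{-d}$ wavelets from one level of mesh $\asymp a$, supported outside $\overline{\mathcal U}$.

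The function $v$ has norm $O(\lambda)$ and is a combination of $v_j$ with $j\asymp b^{-d}$. Hence
$$\|v\|_\infty\lesssim\lambda b^{-d/2}\to0,\qquad \|v\|_\gamma\lesssim\lambda b^{-\gamma}\le1.$$
Also $\lambda K^{\gamma/d}\asymp1$. Finally,
$$\|T_\omega f\|^2=\|T_0f^\perp+\langle f,e\rangle v\|^2+c_1^2\lambda^2\langle f,e\rangle^2\asymp\|f^\perp\|_{-\varsigma}^2+\lambda^2\langle f,e\rangle^2\asymp\|f\|_{-\varsigma}^2 .$$
So Assumptions 2 and 4 hold. Since $n\lambda^2\eta/\sqrt K\asymp na^{2\varsigma+s+s_*}=1$, (11) gives $\mathcal R_n\gtrsim b^s$. ∎

**Proof of Theorem 3.** *First term.* Choose $j\ge2$ with $\langle w,\psi_j\rangle\ne0$, and let $h_1=\delta_n\psi_j$. If $t\ge d/4$, use (9).

Otherwise take $\eta=1$, $K\asymp n^{2d/(4\gamma+d)}$ and $\lambda=K^{-\gamma/d}$. Let $e$ be a unit combination of two other fixed nonconstant basis functions, chosen orthogonal to $w$. Assumption 2 holds as in Theorem 1. Since $K^{t/d}\delta_n\asymp\lambda$, (12) gives Assumption 5. Now (11) gives $\mathcal R_n\gtrsim\delta_n$.

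*Second term.* Here the signs are hidden on the regressor side. Let $w_1=w-\langle w,1\rangle$, and put
$$K\asymp n^{2d/(4\varsigma+d)},\qquad \lambda=K^{-\varsigma/d},\qquad \epsilon=\lambda K^{-s/d}.$$
Choose $K$ disjoint cubes of volume $\asymp1/K$. In each, take a unit combination of two wavelets of a common mesh $\asymp K^{-1/d}$ that is orthogonal to $w_1$. Let $\zeta_\omega(x)$ be $K^{-1/2}$ times their signed sum. For $\xi\in\{0,c\}$, define
$$p=1+c_1w_1(x)\{v_2(z)+\epsilon v_3(z)\}+\lambda\zeta_\omega(x)\{v_3(z)+\xi v_2(z)\},$$
$$h=\frac{c\,\{w_1-c_1\|w_1\|^2K^{-s/d}\zeta_\omega\}}{1-\xi\epsilon},\qquad q=\langle w,1\rangle+\frac{v_2-\xi v_3}{c_1(1-\xi\epsilon)}.$$

Direct calculation gives
$$T^*q=w,\qquad Th=cc_1\|w_1\|^2v_2,\qquad L(h)=\frac{c\|w_1\|^2}{1-\xi\epsilon}.$$
For small $c$, the function $h$ lies in the Hölder ball. Assumption 2 holds because $\lambda\|\zeta_\omega\|_\varsigma\lesssim1$ and the range of $T$ lies in the span of $1,v_2,v_3$.

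Apply Lemma 2 to (8), with the cubes as cells. The total variation is $O(cn\lambda^2/\sqrt K)=O(c)$, while the two values of $L$ differ by order $\epsilon$. ∎

## C Proofs of Theoretical Results in Section 4

**Proof of Theorem 4.** The statement is invariant under multiplying $(W,\Omega)$ by a positive scalar. We may thus assume $\|W\|_F^2=\|S^{-1}\|_F^2=\rho n$. Then $\|r\|\le C_1\sqrt\rho$.

*The denominator.* Let
$$H=\begin{pmatrix}W^{-1}&\hat B_2\\-\hat B_1'&\Omega\end{pmatrix},\qquad 
G=(\mathbb EH)^{-1}=\begin{pmatrix}W-WBS^{-1}B'W&-WBS^{-1}\\S^{-1}B'W&S^{-1}\end{pmatrix}.$$
Then $D=\det H/\det\mathbb EH$.

The matrix $U=W^{1/2}BS^{-1/2}$ is a contraction. So the upper left block of $G$ lies between $0$ and $W$, and
$$\|WBS^{-1}\|_F^2=\operatorname{tr}(WUS^{-1}U')\le\|W\|_F\|S^{-1}\|_F.$$
Hence $\|G\|_F^2\le4\rho n$.

Each observation adds a rank-one matrix to $H$. By Assumption 1, for any matrix $A$ and vector $a$,
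$$\mathbb E\{\chi(Z)'A\psi(X)\}^2\le C_0\|A\|_F^2,\qquad \mathbb E\{Y\chi(Z)'a\}^2\le C_0^2\|a\|^2. \tag{13}$$
Lemma 3 therefore applies with $\beta=C/n$, and gives $\mathbb E(D-1)^2\le C\rho$.

*The numerator.* Put $k_\star=S^{-1}\ell$. By homogeneity in $\ell$, assume $\|q_\star\|^2+\|k_\star\|^2=1$. For $\sigma>0$, let
$$H^+=\begin{pmatrix}W^{-1}&\hat B_2&\hat g\\-\hat B_1'&\Omega&0\\0&-\ell'&\sigma-\ell'h_\star\end{pmatrix},\qquad D^+=\frac{\det H^+}{\det\mathbb EH^+}.$$
Taking Schur complements gives
$$\sigma(D^+-D)=D\,\ell'(\hat h-h_\star)\quad\text{on }\mathcal E, \tag{14}$$
$$G^+:=(\mathbb EH^+)^{-1}=\begin{pmatrix}G&0\\0&0\end{pmatrix}+\frac1\sigma\begin{pmatrix}-r\\-h_\star\\1\end{pmatrix}\begin{pmatrix}q_\star'&k_\star'&1\end{pmatrix}.$$
Choose $\sigma^2=2(1+2C_1^2)/(\rho n)$. Then $\|G^+\|_F\le3\sqrt{\rho n}$.

Each observation still adds a rank-one matrix $uv'$. In the first fold,
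$$u=(0,-\psi(X)/N,0),\qquad v=(\chi(Z),0,0).$$
In the second,
$$u=(\chi(Z)/N,0,0),\qquad v=(0,\psi(X),Y).$$
The determinant is square integrable, because the basis functions are bounded and it is affine in $\hat g$. By (13), Lemma 3 applies to $H^+$.

Subtract the expansions of $D^+$ and $D$, and multiply by $\sigma$. The terms $F_2$ contribute a second moment $O(\sigma^2\rho^2)=O(\rho/n)$. The terms $F_1$ leave $\mathbb L$ plus the centered version of $N^{-1}\sum_{i\in I_1}r(Z_i)k_\star(X_i)$. The latter has variance $O(\|r\|^2/n)=O(\rho/n)$.

By (14), the left side of (5) is therefore $O(\rho/n)$. Under our normalizations,
$$\frac\rho n=\frac{\rho\|q_\star\|^2}{n}+\frac{\|W\|_F^2\|k_\star\|^2}{n^2},$$
which proves (5). Finally, $\mathbb E\mathbb L^2\lesssim\|q_\star\|^2/n$ by (13), and $D\ge1/2$ on $\mathcal E$. This gives (6). ∎

**Proof of Theorem 5.** The lower bounds are Theorems 1–3. Let $h_J$ be the projection of $h_0$ onto $\psi_1,\dots,\psi_J$.

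*Parts 1 and 3.* If $t<d/4$, then $K_0\le K$ and $\|W\|_F^2\asymp K(K_0/K)^{4t/d}$. If $t>d/4$, then $\|W\|_F^2\asymp K_0$. In both cases,
$$\tau\asymp K_0^{\bar t/d}\delta_n,\qquad n^{-1/2}+(K_0/K)^{t/d}K^{-\gamma/d}\lesssim\tau. \tag{15}$$
If $t=d/4$, then $\|W\|_F^2\asymp K_0\log n$, and $\tau$ gains a factor $(\log n)^{1/4}$.

Since $s'>d/4$, we have $\|S^{-1}\|_F\le\|\Omega^{-1}\|_F\le C\tau^{-2}$. So $\rho\le C/C_\star$, and a large $C_\star$ gives $\rho\le\rho_0$ and $P(\mathcal E^c)\le\alpha/4$.

The vector $h_\star$ minimizes $\|W^{1/2}(g-Bf)\|^2+f'\Omega f$. At $f=h_J$, this criterion is at most
$$\|T(h_0-h_J)\|^2+\tau^2\|h_0\|_{s'}^2\lesssim\tau^2,$$
because $\|h_0-h_J\|\lesssim n^{-2s/d}\le n^{-1/2}$. Therefore
$$\|h_\star\|\lesssim1,\qquad \|r\|\lesssim\tau\lesssim\|W\|_F/\sqrt n,\qquad \|S^{1/2}(h_\star-h_J)\|\lesssim\tau.$$
The conditions of Theorem 4 thus hold.

Let $\ell(f)=\langle q,Tf\rangle$, where $\|q\|^2+K_0^{-2t/d}\|q\|_t^2\le R^2$. Split the inner product at index $K$. For $f$ in the sieve, Assumption 2(ii) and (15) give
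$$|\ell(f)|\lesssim R\|W^{1/2}Bf\|+R(K_0/K)^{t/d}K^{-\gamma/d}\|f\|\lesssim R\|S^{1/2}f\|.$$
Hence $\|q_\star\|\lesssim R$, $\|S^{-1}\ell\|\lesssim R/\tau$ and $|\ell(h_\star-h_0)|\lesssim R\tau$. By (6),
$$\mathbb E\big[1_{\mathcal E}\,\ell(\hat h-h_0)^2\big]\lesssim R^2\tau^2. \tag{16}$$

For part 3, take $R\asymp1$ and apply Markov's inequality. For part 1, take $\ell=\langle\varphi_b,\cdot\rangle$. Lemma 1 and Assumption 3 allow $R\asymp b^{-\varsigma-\kappa/2}$. The error is then of order $b^s+b^{-\varsigma-\kappa/2-\bar t}\delta_n\asymp b^s$.

*Part 2.* On the sieve, $\|Tf\|\ge C_0^{-1}J^{-\varsigma/d}\|f\|$. The part of $Tf$ beyond index $K$ has norm at most $C_0K^{-\gamma/d}\|f\|$. The choice of $K$ therefore gives $\|Bf\|\ge\|Tf\|/2$, so the eigenvalues of $S$ are at least of order $a^{2\varsigma}$. Since $\sqrt K\asymp a^{-s_*}$ and $s\ge d/2$,
$$\rho\le Ca^{-(2\varsigma+d/2+s_*)}/n\le Ca^{-(2\varsigma+s+\max\{s,s_*\})}/n.$$
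This is small for large $C_\star$.

Assumption 2(i) gives $\|T(h_0-h_J)\|\lesssim a^{s+\varsigma}\asymp\tilde\delta_n$. As $h_\star$ is a least squares solution,
$$\|r\|+\|T(h_\star-h_0)\|\lesssim\tilde\delta_n\lesssim\sqrt{K/n},\qquad \|h_\star\|\lesssim1.$$

By Assumption 4, $\ell=\langle\varphi_b,\cdot\rangle$ satisfies $|\ell(f)|\lesssim R\|Tf\|$ with $R=b^{-\varsigma-\kappa/2}$. Thus $\|q_\star\|\lesssim R$ and $\|S^{-1}\ell\|\lesssim Ra^{-\varsigma}$. Since $n^{-1/2}+\sqrt Ka^{-\varsigma}/n\lesssim\tilde\delta_n$, (6) yields (16) with $\tilde\delta_n$ in place of $\tau$. The error is of order $b^s+R\tilde\delta_n\asymp b^s$. ∎

**Proof of Corollary 2.** For the lower bounds, apply Lemma 1 with the weight $\partial_1F(0,\cdot)w$. The alternatives in Theorems 1 and 2 equal $ch_b$ on $\mathcal M$. So the two values of $\Gamma$ differ by at least a multiple of $b^s$, minus $O(b^{2s})$.

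For the upper bounds, let $r_n(m)$ denote the rate in Theorem 5. On half of the sample, compute $\tilde h=\Pi_b\hat h$ with the tuning for $m=0$. The event $\mathcal E$ does not depend on the functional. Applying (16) at each $x\in\mathcal M$ and integrating gives
$$\mathbb E\Big[1_{\mathcal E}\int_{\mathcal M}(\tilde h-h_0)^2d\mathcal H^m\Big]\lesssim r_n(0)^2\le r_n(m),$$
where the last inequality uses $\varsigma>d/2$.

With $\tilde w=\partial_1F(\tilde h,\cdot)w$, Taylor's theorem gives
$$\Gamma(h_0)=\Gamma(\tilde h)+\int_{\mathcal M}(h_0-\tilde h)\tilde w\,d\mathcal H^m+O\Big(\int_{\mathcal M}(\tilde h-h_0)^2d\mathcal H^m\Big).$$
The weight $\tilde w$ is uniformly bounded. Conditionally on the first half, Theorem 5 estimates $\int_{\mathcal M}h_0\tilde w\,d\mathcal H^m$ from the second half at rate $r_n(m)$. Choose the constants so that the failure probabilities sum to at most $\alpha$. ∎

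## D Proofs of Theoretical Results in Section 5

**Proof of Proposition 1.** Here $\tau\asymp n^{-1/2}$ and $J=K=n^2$. Let
$$D_x=\operatorname{diag}(j^{-s'/d}),\qquad D_z=\operatorname{diag}(k^{-t/d}),\qquad A=D_zTD_x.$$
Let $A_n$ be the $K\times J$ corner of $A$, padded with zeros. Since $s',t>d/4$, $\|A-A_n\|_{\rm op}=o(\tau)$.

Put $R_n=(A_n'A_n+\tau^2)^{-1}$. Consider the contraction
$$\tau\begin{pmatrix}\tau&A_n\\-A_n'&\tau\end{pmatrix}^{-1}=\begin{pmatrix}I-A_nR_nA_n'&-\tau A_nR_n\\ \tau R_nA_n'&\tau^2R_n\end{pmatrix}.$$
By the resolvent identity, replacing $A_n$ by $A$ changes it by $o(1)$ in norm. By the spectral theorem, it therefore converges strongly to the projection onto $\ker A'\oplus\ker A$. Injectivity gives $\ker A=\{0\}$.

Write $h_0=D_x\bar h$ and $q=D_z\bar q$, with $\bar h$ and $\bar q$ square summable. Let $\ell$ hold the first $J$ coefficients of $w$. Then
$$W^{1/2}g=A_n\bar h+o(\tau),\qquad D_x\ell=A_n'\bar q+o(\tau),$$
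and $S^{-1}=D_xR_nD_x$ on the sieve. The strong convergence now gives
$$h_\star\to h_0,\qquad q_\star\to q^\dagger,\qquad \tau\|S^{-1}\ell\|\to0,$$
$$L(h_\star-h_0)=-\tau\langle\bar q,\tau A_nR_n\bar h\rangle+o(\tau)=o(\tau).$$
It also gives $\tau^2\|S^{-1}\|_F\to0$, because $\sum_jj^{-4s'/d}<\infty$ lets us approximate $D_x$ by finite-rank operators in Schatten 4-norm.

Thus $\rho\to0$, and $D\to1$ in probability. The other conditions of Theorem 4 were checked in the proof of Theorem 5. By (5),
$$L(\hat h)-L(h_0)=\mathbb L+o_p(n^{-1/2}).$$
By Assumption 1, $q_\star(Z)\{Y-h_\star(X)\}\to q^\dagger(Z)\varepsilon$ in $L^2(P)$. The central limit theorem for Poisson sums completes the proof. ∎
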